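\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode, float, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newcommand{\Build}{\textnormal{\textsc{Build}}}
\newcommand{\Split}{\textnormal{\textsc{Split}}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}
\newcommand{\Train}{\textnormal{\textsc{Train}}}

\title{Tight Approximation Guarantees for\\ Improving Multi-Armed Bandits with Spillovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

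\begin{document}
\maketitle

\begin{abstract}
Blum and Ravichandran gave an $O(\sqrt k\log k)$ approximation for improving multi-armed bandits with $k$ arms and horizon $T>4k$, and Li sharpened it to the optimal $\Theta(\sqrt k+k/T)$. Both results assume that pulling an arm has no effect on the other arms. We remove this assumption. The reward of each arm may be any unknown increasing function, with diminishing returns, of the pull counts of \emph{all} the arms, and the benchmark is the best sequence of pulls. We show that the optimal randomized approximation factor is then
\[
\Theta\big(\sqrt k+k/\sqrt T+k^2/T^2\big)\qquad\text{for all }k,T\ge2 .
\]
In particular, it is still $\Theta(\sqrt k)$ whenever $T\ge k$. Our algorithm is told only $k$. It simultaneously achieves the optimal factor $O(\sqrt k+k/T)$ for noiseless graph-triggered rising bandits with an unknown graph, a class that contains the original problem. For $T=\Omega(k^{3/2})$, we show that subadditivity alone suffices for an $O(\sqrt k)$ approximation, even under adversarial multiplicative noise.
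\end{abstract}

\section{Introduction}

This paper is about dividing effort among $k$ options that get better with use. In the improving multi-armed bandits problem \cite{HKR,PNGK,BR}, each option is an arm whose reward is an unknown, concave, increasing function of how often that arm has been pulled. We have $T$ pulls and want to collect as much reward as possible. The usual examples are training learning algorithms, developing technologies, and choosing research areas. In all three, effort spills over. Training on one task improves performance on another, and work on batteries makes electric cars better. An option may even pay nothing itself and matter only for what it does to others. We therefore let the reward of each arm depend on the whole vector of pull counts. The algorithm is not told which arms help which, and it sees only the reward of the arm it pulls.

Some restriction on the spillovers is needed, and we use the one from the original problem, diminishing returns: a pull of arm $j$ helps arm $i$ no more when it comes later. Even so, the structure behind the known algorithms disappears. Suppose one hidden arm $i$ pays the number of times another hidden arm $j$ has been pulled, and every other arm pays $0$. Every single-arm policy earns $0$, while pulling $j$ and then $i$ earns about $T^2/4$. The probe-and-commit algorithm of \cite{Li}, which is optimal up to constants without spillovers, tries about $\sqrt k$ random arms for $O(T/\sqrt k)$ steps each and then stays with the best. Here it samples both $i$ and $j$ with probability at most $1/k$, and its approximation factor is $\Omega(k^{3/2})$. More generally, when a reward goes up we do not know which pull caused the rise, and the pulls we make to find out can cause further rises.

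Without spillovers, Blum and Ravichandran \cite{BR} prove an upper bound of $O(\sqrt k\log k)$ for $T>4k$ and a lower bound of $\Omega(\sqrt k)$. Li \cite{Li} removes the logarithm and shows that the optimal factor is $\Theta(\sqrt k+k/T)$ at every horizon. We show that with spillovers the optimal factor is, up to absolute constants,
\[
\rho(k,T)=\max\Big\{\sqrt k,\ \frac{k}{\sqrt T},\ \frac{k^2}{T^2}\Big\}=
\begin{cases}
k^2/T^2 & 2\le T\le k^{2/3},\\
k/\sqrt T & k^{2/3}\le T\le k,\\
\sqrt k & T\ge k.
\end{cases}
\]
The lower bound is Corollary~\ref{cor:lb} and the upper bound is Theorem~\ref{thm:main}. So the main theorem of \cite{BR} holds on its whole range of horizons with neither the logarithm nor the assumption that arms do not interact. Moreover, its requirement $T=\Omega(k)$ becomes necessary in this generality. The same algorithm achieves Li's rate on all graph-triggered instances, defined below, so Theorem~\ref{thm:main} also contains that bound up to constants. We have not optimized the constants, and they are much larger than Li's. Finally, Section~\ref{sec:remove} examines how far diminishing returns can be weakened.

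\paragraph{Related Work} Heidari, Kearns and Roth \cite{HKR} introduced improving bandits, and Patil et al.\ \cite{PNGK} showed that the deterministic approximation factor is $\Theta(k)$ on long horizons. The closest works to ours are \cite{BR} and \cite{Li}. Better factors for curves that rise quickly at the start are given in \cite{BGRS,Li}, and multiplicative noise is treated in \cite{Li} and in the proceedings version of \cite{BR}. In all of these papers, an arm's reward depends only on its own pulls.

Interacting arms have been studied from the viewpoint of regret. In the graph-triggered rising bandits of Genalti et al.\ \cite{GTB}, a pull advances the curve of the pulled arm and those of its neighbors in a graph. They prove that the optimal policy is NP-hard to compute, give instance-dependent regret bounds, and propose competitive analysis of their model as a future direction. Theorem~\ref{thm:main} settles this question, up to constants, for noiseless rewards. Sato and Ito \cite{SI} bound regret when each pull changes all losses linearly.

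We use several existing ideas. Hiding a linear arm among arms that flatten is from \cite{BR}. Probing a random sample of arms, and arguing that either the competitors are themselves rewarding or the good arm stands out, is from \cite{Li}. The multivariate diminishing returns property is that of Soma and Yoshida \cite{SY}. Our training routine adapts Minoux's lazy greedy rule \cite{Minoux}. Setting a threshold from one independent sample is familiar from prophet inequalities \cite{RWW}, and search by halving from group testing.

\section{Preliminaries}

There are $k\ge2$ arms. The \emph{state} $x\in\mathbb N^k$, initially $0$, records how often each arm has been pulled. Arm $i$ has a nondecreasing reward function $f_i:\mathbb N^k\to\mathbb R_{\ge0}$. Pulling $i$ in state $x$ moves the state to $x+e_i$ and pays $f_i(x+e_i)$. The functions are fixed in advance, possibly depending on $T$, and the algorithm observes only the rewards it receives.

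Let $\OPT_T$ be the largest total reward of any sequence of $T$ pulls, and let $\ALG_T$ be the algorithm's expected total reward. As in \cite{BR}, the algorithm is a \emph{$g$-approximation} if $\ALG_T\ge\OPT_T/g$ on every instance.

We write $|x|=\sum_jx_j$ and $f(y\mid x)=f(x+y)-f(x)$. For $A\subseteq[k]$, the indicator vector of $A$ is $\one_A$, and $x[A]$ is $x$ with the coordinates outside $A$ set to zero.

\begin{definition}\label{def:dr}
A function $f$ has \emph{diminishing returns} if $f(e_j\mid x')\le f(e_j\mid x)$ for every $j$ and all $x\le x'$.
\end{definition}

Except in Sections~\ref{sec:subadd} and~\ref{sec:limit}, every $f_i$ has diminishing returns. An instance is \emph{graph-triggered} if
\[
f_i(x)=g_i\Big(\sum_{j\in\Gamma(i)}x_j\Big),\qquad i\in\Gamma(i)\subseteq[k],
\]
where each $g_i:\mathbb N\to\mathbb R_{\ge0}$ is concave and nondecreasing. Such instances have diminishing returns. The problem of \cite{BR} is the case $\Gamma(i)=\{i\}$.

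\begin{fact}\label{fact:dr}
Let $f$ be nonnegative and nondecreasing with diminishing returns. Then:
\begin{enumerate}
\item[(a)] $f(y\mid x')\le f(y\mid x)\le f(y)$ whenever $x\le x'$;
\item[(b)] $f(y+z\mid x)\le f(y\mid x)+f(z\mid x)$;
\item[(c)] $f(x)\ge f(y)-\sum_jy_j\,f(e_j\mid x)$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), add $y$ one unit at a time and use $f(0)\ge0$. Part (b) follows from (a) and $f(y+z\mid x)=f(y\mid x)+f(z\mid x+y)$. Part (c) follows from (b) and $f(y)\le f(x)+f(y\mid x)$.
\end{proof}

We compare against the highest reward reachable with $B$ pulls, and the highest reward an arm can reach with $B$ pulls of its own:
\[
M_B=\max_i\max_{|x|\le B}f_i(x),\qquad D_B=\max_if_i(Be_i).
\]
On graph-triggered instances $M_B=D_B$. By Fact~\ref{fact:dr}(a), each $f_i$ is \emph{subadditive}, meaning $f_i(x+y)\le f_i(x)+f_i(y)$. Hence
\begin{equation}\label{eq:scale}
\OPT_T\le T M_T,\qquad M_T\le\lceil T/B\rceil M_B,\qquad D_T\le\lceil T/B\rceil D_B .
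\end{equation}
Finally, put $\sigma(k,T)=\max\{\sqrt k,k/T\}$, and note that
\begin{equation}\label{eq:rho}
\frac1{\rho(k,T)}=\min\Big\{\frac{\sqrt s}{k},\ \frac{sT}{k^2}\Big\}\qquad\text{where }s=\min\{k,T\}.
\end{equation}

\section{Lower Bound}\label{sec:lb}

We begin by showing that a factor $\Omega(\rho(k,T))$ is unavoidable, even when $T$ is known. We hide one teacher--student pair whose reward keeps growing. The other arms are arranged so that the part of the instance an algorithm has time to see contains many pairs that look the same until they flatten.

\begin{theorem}\label{thm:lb}
For all $k,T\ge2$ there is a distribution over instances, each with $\OPT_T\ge T^2/5$, on which every deterministic algorithm has expected reward at most $23\,T^2/\rho(k,T)$.
\end{theorem}

\begin{proof}
Let $s=\min\{k,T\}$, $z=T\sqrt s/k$ and $c=\lfloor z\rfloor$. Each arm receives a \emph{type}, consisting of a color and a role, which is teacher or student. Choose an ordered pair $(j^\star,i^\star)$ of distinct arms uniformly. Make $j^\star$ a teacher and $i^\star$ a student, both of color $s+1$. Every other arm independently receives a uniform role and a uniform color in $[s]$.

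Teachers pay $0$. Arm $i^\star$ pays $x_{j^\star}$. Every other student pays the total number of pulls of teachers of its color, capped at $c$. Each of these functions is a concave nondecreasing function of a sum of coordinates, so it has diminishing returns. Pulling $j^\star$ for half the time and then $i^\star$ shows that $\OPT_T\ge\lfloor T/2\rfloor\lceil T/2\rceil\ge T^2/5$.

The observed rewards depend only on the types of the arms pulled so far, and given those types, the remaining arms are exchangeable. We may therefore assume that the algorithm tries new arms in the order $1,2,\dots$, so that it pulls only arms in $[s]$. Let $n_j$ be the number of times it pulls $j$, and let
\[
E=\{i^\star,j^\star\in[s]\text{ and }n_{j^\star}>c\}.
\]
Every reward is at most $T$, and outside $E$ every reward is at most $c$. So the expected total reward is at most $cT+T^2\,\Prob[E]$.

To bound $\Prob[E]$ we may cap $i^\star$ at $c$ as well, since this changes nothing before the $(c+1)$-st pull of $j^\star$. Now consider a reference distribution $\Prob_0$, in which each arm of $[s]$ independently receives a uniform role and a uniform color in $[s+1]$, and all students are capped. For distinct $j,i\in[s]$, let $F_{ji}$ be the event that $j$ is a teacher, $i$ is a student of the same color, and no other arm of $[s]$ has that color. Then
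\[
\Prob_0[F_{ji}]=\frac1{4(s+1)}\Big(\frac s{s+1}\Big)^{s-2}=\frac1{4s}\Big(\frac s{s+1}\Big)^{s-1}\ge\frac1{4es}.
\]
Up to renaming colors, $\Prob_0$ conditioned on $F_{ji}$ is the capped distribution on $[s]$ conditioned on $(j^\star,i^\star)=(j,i)$. For each $j$, at most one of the events $F_{ji}$ occurs, and at most $T/(c+1)$ arms have $n_j>c$. Therefore
\[
\Prob[E]=\frac1{k(k-1)}\sum_{j\ne i}\Prob_0[n_j>c\mid F_{ji}]
\le\frac{4es}{k(k-1)}\sum_j\Prob_0[n_j>c]\le\frac{8e\,sT}{k^2(c+1)}.
\]
Both $c/z$ and $z/(c+1)$ are at most $\min\{1,z\}$. Using \eqref{eq:rho}, we conclude that
\begin{equation}\label{eq:lb}
\frac cT+\Prob[E]\le\frac{\sqrt s}k\Big(\frac cz+\frac{8e\,z}{c+1}\Big)\le(1+8e)\frac{\sqrt s}{k}\min\{1,z\}\le\frac{23}{\rho(k,T)} .
\end{equation}
Multiplying by $T^2$ finishes the proof.
\end{proof}

Averaging over the algorithm's random bits gives the following.

\begin{corollary}\label{cor:lb}
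For all $k,T\ge2$, no randomized algorithm has approximation factor below $\rho(k,T)/115$.
\end{corollary}

\section{Upper Bound}\label{sec:ub}

Rewards never decrease, so it suffices to obtain one large reward and then keep pulling that arm. In this section we are given an integer budget $B\ge1$, and we obtain a single reward of expected size $\Omega(M_B/\rho(k,B))$ within $O(B)$ pulls. Section~\ref{sec:anytime} turns this into a guarantee on total reward for unknown $T$.

\paragraph{Algorithm} The procedure \Build{} (Algorithm~\ref{alg:build}) uses a set $R$ of $r$ candidate teachers, a set $S$ of $s$ candidate students, and an independent copy $(R',S')$ of the pair $(R,S)$. It has two modes.
\begin{itemize}
\item \emph{General mode:} $s=\min\{k,B\}$ and $r=\min\{B,\lfloor k/\sqrt s\rfloor\}$. The sets $R$ and $S$ are independent and uniform among sets of these sizes.
\item \emph{Self mode:} $r=s=\min\{B,\lfloor\sqrt k\rfloor\}$, and $R=S$ is a uniform set of this size.
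\end{itemize}
In both modes let $a=\lceil B/r\rceil$, so that $B\le ar\le2B$.

The basic operation is $\Test(U,W)$. It pulls each arm of $W$ once, then each arm of $U$ exactly $a$ times, and then each arm of $W$ once more in the same order. The \emph{gain} of $v\in W$ is its reward in the second sweep minus its reward in the first. If $x$ is the state just after $v$ is pulled in the first sweep, then
\begin{equation}\label{eq:gain}
\text{gain of }v=f_v(a\one_U+\one_W\mid x).
\end{equation}
To \emph{halve} a set is to divide it into two parts whose sizes differ by at most one. Ties are broken in any fixed way.

\begin{algorithm}[H]
\caption{\Build}\label{alg:build}
\begin{algorithmic}[1]
\State Run $\Test(R',S')$ and let $\tau$ be the largest reward it receives
\State $(V_1,V_2)\gets\Split(S)$
\State For $b=1,2$: if $\Search(V_b)$ returns a pair $(u,v)$, pull $u$ exactly $B$ times and run $\Train(v)$
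\State Pull each arm of $S$ once
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Subroutines}\label{alg:sub}
\begin{algorithmic}
\Function{Split}{$V$}
  \While{$|V|\ge2$}
    \State Halve $V$ into $V_1,V_2$ and run $\Test(\emptyset,V_1)$ and $\Test(\emptyset,V_2)$
    \State \textbf{if} for some $b$ a gain in $\Test(\emptyset,V_b)$ exceeded $\tau$ \textbf{then} $V\gets V_b$ \textbf{else return} $(V_1,V_2)$
  \EndWhile
  \State \Return $(V,\emptyset)$
\EndFunction
\Function{Search}{$V$}
  \State $U\gets R$
  \While{$V\neq\emptyset$}
    \State \textbf{if} $U$ is a singleton $\{u\}$ \textbf{then return} $(u,u)$
    \State $W\gets$ the first $\min\{|V|,a|U|\}$ arms of $V$
    \State Halve $U$ into $U_1,U_2$ and run $\Test(U_1,W)$ and $\Test(U_2,W)$
    \If{no gain exceeded $2\tau$}
      \State $V\gets V\setminus W$
    \Else
      \State Choose $b$ and $v$ such that the gain of $v$ in $\Test(U_b,W)$ exceeded $2\tau$
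      \State For each $u\in U$: run $\Test(\{u\},\{v\})$ and \textbf{return} $(u,v)$ if the gain exceeds $2\tau$ \Comment{the scan}
      \State $U\gets U_b$
    \EndIf
  \EndWhile
\EndFunction
\Function{Train}{$v$}
  \State Pull $v$, let $y$ be its reward, and set $d_u\gets\infty$ for all $u\in R$
  \For{$r+B$ rounds}
    \State Choose $u\in R$ with the largest $d_u$; pull $u$, then pull $v$ and let $y'$ be its reward
    \State $d_u\gets y'-y$, \ $y\gets y'$
  \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

Line 1 measures how much a typical sample earns. If $\tau$ is large, we already have a good reward. If it is small, a gain well above $\tau$ must involve an exceptional teacher or an exceptional student, and identifying either one is enough. Two difficulties remain. First, an exceptional student may also teach, so that merely measuring it raises other rewards. \Split{} produces sets of students in which this effect is small. Second, the students that respond to a teacher may stop responding during the search, and sweeping all of $S$ at each halving would cost an extra factor $\log k$. \Search{} avoids this by testing students in batches, so that each test is paid for either by halving $U$ or by discarding the batch.

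We first check the cost and the training routine.

\begin{claim}\label{cl:cost}
\Build{} always makes at most $149B$ pulls.
\end{claim}
\begin{proof}
$\Test(U,W)$ makes $a|U|+2|W|$ pulls, so line 1 costs at most $4B$. Halving a set of size $n\ge2$ leaves parts of size at most $2n/3$. Hence \Split{} costs at most $2\cdot3s\le6B$.

In an iteration of \Search, the first two tests cost $a|U|+4|W|\le5a|U|$, and the scan costs at most $3a|U|$. An iteration that scans either returns or halves $U$, so these iterations cost at most $8a\cdot3r\le48B$ in total. An iteration that discards a batch with $|W|=a|U|$ costs $5|W|$, for a total of at most $5B$. Discarding a smaller batch empties $V$, so it happens at most once, at a cost of at most $5ar\le10B$. Thus \Search{} costs at most $63B$.

Finally, \Train{} costs $1+2(r+B)\le5B$ and line 4 costs at most $B$. The total is at most $4B+6B+2(63B+B+5B)+B=149B$.
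\end{proof}

\begin{lemma}\label{lem:train}
From any starting state, the last reward received in $\Train(v)$ is at least $f_v(z)/2$, for every $z$ supported on $R$ with $|z|\le B$.
\end{lemma}
\begin{proof}
A round that starts in state $x'$ and chooses $u$ sets $d_u=f_v(e_u+e_v\mid x')$, which is the increase of $f_v$ during that round. By Fact~\ref{fact:dr}(a), no $d_u$ ever increases. All $d_u$ are finite after the first $r$ rounds.

Let $x$ be the final state and $\lambda$ the final value of $\max_ud_u$. Then $f_v(e_u\mid x)\le\lambda$ for all $u\in R$, so Fact~\ref{fact:dr}(c) gives $f_v(x)\ge f_v(z)-\lambda B$. On the other hand, each of the last $B$ rounds overwrites a value that is the current maximum, and is therefore at least $\lambda$. These values are the increases of $f_v$ in $B$ distinct rounds, so $f_v(x)\ge\lambda B$. Adding the two inequalities proves the lemma.
\end{proof}

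Now fix a comparator: an arm $i^\star$ and a vector $x^\star$ with $|x^\star|\le B$. Write $f^\star=f_{i^\star}$, $m=f^\star(x^\star)$ and $\mu=m/(2B)$. We share the credit for $m$ among the arms by setting
\[
m_j=f^\star\big(x^\star_je_j\;\big|\;x^\star[\{1,\dots,j-1\}]\big)+f^\star(0)\,\mathbb I[j=i^\star],
\qquad w_j=\max\{0,\ m_j-\mu x^\star_j\},
\]
and we write $w(A)=\sum_{j\in A}w_j$.

\begin{claim}\label{cl:weights}
We have $w([k])\ge m/2$. For every $A\subseteq[k]$:
\begin{enumerate}
\item[(a)] $f^\star(x^\star[A])\ge w(A)$;
\item[(b)] if a state $x$ has $f^\star(e_j\mid x)\le\mu$ for all $j\in A$, then $f^\star(x)\ge w(A)$.
\end{enumerate}
\end{claim}
\begin{proof}
The $m_j$ sum to $m$, and $\mu|x^\star|\le m/2$, so $w([k])\ge m/2$. Adding the coordinates of $x^\star[A]$ in increasing order and using Fact~\ref{fact:dr}(a) gives $f^\star(x^\star[A])\ge\sum_{j\in A}m_j\ge w(A)$. For (b), let $A'=\{j\in A:w_j>0\}$. By Fact~\ref{fact:dr}(c),
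\[
f^\star(x)\ge f^\star(x^\star[A'])-\mu\sum_{j\in A'}x_j^\star\ge\sum_{j\in A'}(m_j-\mu x_j^\star)=w(A).\qedhere
\]
\end{proof}

Let $Y$ be the largest reward received during \Build. Define
\[
N(U,W)=\max_{v\in W}f_v(a\one_U+\one_W),\qquad N(U,\emptyset)=0 .
\]
This quantity is nondecreasing in both sets. The next lemma says that \Build{} succeeds whenever the sample looks typical after deleting $i^\star$ from the students and at most one arm from the teachers. It assumes nothing about how the deleted arms interact with the others.

\begin{lemma}\label{lem:search}
Let $K\subseteq R$ with $|K|\le1$. Put $A=K$ if $K\ne\emptyset$, and $A=R$ otherwise. If
\[
i^\star\in S\qquad\text{and}\qquad N(R\setminus K,\ S\setminus\{i^\star\})\le\tau\le\mu a/2,
\]
then $Y\ge w(A)/2$.
\end{lemma}
\begin{proof}
Let $x$ be the state just before line 4. If $f^\star(e_j\mid x)\le\mu$ for all $j\in A$, then by Claim~\ref{cl:weights}(b) arm $i^\star$ pays at least $w(A)$ in line 4, and we are done. Otherwise fix $j\in A$ with $f^\star(e_j\mid x)>\mu$. By diminishing returns, every pull of $j$ before line 4 raises $f^\star$ by more than $\mu$. Since $\mu a\ge2\tau$, we obtain:
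\begin{quote}
(P1) In any $\Test(U,W)$ with $j\in U$ and $i^\star\in W$, the gain of $i^\star$ exceeds $2\tau$.
\end{quote}

Next consider \Split. If a half $V_b$ does not contain $i^\star$, then by \eqref{eq:gain} and Fact~\ref{fact:dr}(a), the gain of each $v\in V_b$ is at most $f_v(\one_{V_b})\le\tau$. So \Split{} never moves to such a half, and one of the two sets it returns contains $i^\star$. Call this set $V^\star$. Either $V^\star=\{i^\star\}$, or all gains in $\Test(\emptyset,V^\star)$ were at most $\tau$. In both cases, Fact~\ref{fact:dr}(a) gives $f_v(\one_{V^\star}\mid x')\le\tau$ for every $v\in V^\star\setminus\{i^\star\}$ and every later state $x'$. For such $v$ and $x'$, and for $W\subseteq V^\star$ and $U\subseteq R\setminus K$,
\[
f_v(a\one_U+\one_W\mid x')\le f_v(a\one_U)+f_v(\one_{V^\star}\mid x')\le2\tau .
\]
In other words:
\begin{quote}
(P2) If an arm $v\ne i^\star$ has gain above $2\tau$ in some $\Test(U,W)$ during $\Search(V^\star)$, then $K\neq\emptyset$ and $A=K\subseteq U$.
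\end{quote}

We claim that every iteration of $\Search(V^\star)$ starts with $i^\star\in V$ and $A\subseteq U$, and that any returned pair $(u,v)$ has $v=i^\star$ or $A=\{u\}$. The invariant holds initially, and an iteration does one of four things.
\begin{itemize}
\item It finds $U=\{u\}$ and returns. Then $A=\{u\}$, because $A$ is nonempty.
\item It discards $W$. Since $j\in U_1\cup U_2$, (P1) shows that $i^\star\notin W$.
\item It chooses $v=i^\star$. By (P1) the scan returns, at the latest when it reaches $u=j$.
\item It chooses $v\ne i^\star$. By (P2), $A\subseteq U_b$. If the scan returns $(u,v)$, then (P2) also gives $A=\{u\}$.
\end{itemize}
This proves the claim. Each iteration that does not return shrinks $U$ or $V$, and $V$ never becomes empty, so a pair $(u,v)$ is returned.

If $v=i^\star$, then Lemma~\ref{lem:train} and Claim~\ref{cl:weights}(a) give $Y\ge f^\star(x^\star[A])/2\ge w(A)/2$. If $A=\{u\}$, then $u$ is pulled $B\ge x^\star_u$ times in line 3, and $i^\star$ pays at least $f^\star(x^\star[A])\ge w(A)$ in line 4.
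\end{proof}

It remains to show that the hypothesis of Lemma~\ref{lem:search} holds often enough.

\begin{theorem}\label{thm:build}
In general mode, $\E[Y]\ge M_B/(2^{14}\rho(k,B))$. In self mode, $\E[Y]\ge D_B/(64\,\sigma(k,B))$.
\end{theorem}
\begin{proof}
We start with general mode. Choose the comparator so that $m=M_B$; we may assume $m>0$. Let $p=r/k$ and $q=s/k$. Since $r^2s\le k^2$, we have $pq\le1/r$. By \eqref{eq:rho}, $pq\ge1/(2\rho(k,B))$. So it suffices to show that $\E[Y]\ge2^{-13}pq\,m$.

If $\Prob[\tau>\mu a/2]\ge1/8$, then because $Y\ge\tau$,
\begin{equation}\label{eq:easy}
\E[Y]\ge\frac{\mu a}{16}\ge\frac m{32r},
\end{equation}
which is enough. Assume from now on that this probability is below $1/8$.

For a fixed set $K\subseteq[k]$ with $|K|\le1$, let $G_K$ be the event that $K\subseteq R$ and the hypothesis of Lemma~\ref{lem:search} holds. We claim that
\begin{equation}\label{eq:good}
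\Prob[G_K\mid i^\star\in S,\ K\subseteq R]\ge3/8 .
\end{equation}
To see this, take a uniform $r$-subset of $[k]$, and delete $j$ if it is present and a uniformly random element otherwise. By symmetry, the result is a uniform $(r-1)$-subset of $[k]\setminus\{j\}$. Thus, under the conditioning in \eqref{eq:good}, we can arrange that $R\setminus K\subseteq\tilde R$ and $S\setminus\{i^\star\}\subseteq\tilde S$, where $(\tilde R,\tilde S)$ is an independent copy of $(R',S')$. With probability at least $1/2$ we have $N(\tilde R,\tilde S)\le N(R',S')$. The second sweep in line 1 ensures that $N(R',S')\le\tau$. Since $\tau$ depends only on $(R',S')$, the conditional probability that $\tau>\mu a/2$ is still below $1/8$. This proves \eqref{eq:good}.

Let $\omega=w([k])\ge m/2$. Let $H=\{j:w_j>p\omega/32\}$ be the set of heavy arms, so that $|H|\le32/p$, and let $L=[k]\setminus H$.

\paragraph{Case 1: $w(L)\ge\omega/2$.} The variable $w(R\cap L)$ has mean $p\,w(L)$. The events $\{j\in R\}$ are pairwise nonpositively correlated, so its variance is at most
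\[
p\sum_{j\in L}w_j^2\le\frac{p^2\omega\,w(L)}{32}\le\frac{(p\,w(L))^2}{16}.
\]
By Chebyshev's inequality, $w(R)\ge p\,w(L)/2\ge p\omega/4$ with probability at least $3/4$, independently of $S$. By \eqref{eq:good}, this event and $G_\emptyset$ both occur with probability at least $q/8$. Lemma~\ref{lem:search} then gives $\E[Y]\ge(q/8)(p\omega/8)\ge2^{-7}pq\,m$.

\paragraph{Case 2: $w(H)\ge\omega/2$.} Fix $j\in H$. Given $j\in R$, the expected number of other heavy arms in $R$ is at most $|H|p\le32$. By Markov's inequality, $|R\cap H|\le128$ with conditional probability at least $3/4$, again independently of $S$. By \eqref{eq:good}, the event $G'_j=G_{\{j\}}\cap\{|R\cap H|\le128\}$ has probability at least $pq/8$. At most $128$ of the events $G_j'$ occur at once, and $G'_j$ implies $Y\ge w_j/2$ by Lemma~\ref{lem:search}. Hence
\[
\E[Y]\ge\frac1{128}\sum_{j\in H}\frac{w_j}2\,\Prob[G_j']\ge2^{-11}pq\,w(H)\ge2^{-13}pq\,m .
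\]

\paragraph{Self mode.} Choose $x^\star=Be_{i^\star}$ with $m=D_B$, so that $m_{i^\star}=m$ and $w_{i^\star}=m/2$. Here $1/r\ge r/k\ge1/(2\sigma(k,B))$. If $\Prob[\tau>\mu a/2]\ge1/8$, then \eqref{eq:easy} gives the result. Otherwise take $K=\{i^\star\}$. The proof of \eqref{eq:good} applies with $\tilde R=\tilde S$, and the conditioning event now has probability $r/k$. By Lemma~\ref{lem:search}, $\E[Y]\ge\frac38\cdot\frac rk\cdot\frac m4\ge m/(64\,\sigma(k,B))$.
\end{proof}

\section{Removing Assumptions}\label{sec:remove}

So far we have assumed that a budget is given and that rewards have diminishing returns. We first remove the budget, which yields our main theorem. We then weaken diminishing returns on long horizons, and show that some condition on the interaction between arms must remain.

\subsection{Unknown Horizon}\label{sec:anytime}

We use doubling, as do \cite{BR,Li}. Earlier epochs do no harm, because an instance viewed from any state is again an instance.

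\begin{algorithm}[H]
\caption{Anytime algorithm}\label{alg:main}
\begin{algorithmic}
\State Make two pulls, each of an independent uniformly random arm
\For{$B=1,2,4,\dots$}
  \State Run \Build{} with budget $B$ in general mode and then in self mode, with fresh randomness
  \State Pull $B$ times the arm that has paid the largest reward so far
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, on every instance and for every $T\ge2$, Algorithm~\ref{alg:main} satisfies
\[
\ALG_T\ge\frac TC\,\max\Big\{\frac{M_T}{\rho(k,T)},\ \frac{D_T}{\sigma(k,T)}\Big\}.
\]
It is therefore an $O(\sqrt k+k/\sqrt T+k^2/T^2)$-approximation on all instances, and an $O(\sqrt k+k/T)$-approximation on graph-triggered instances. Both factors are optimal up to constants.
\end{theorem}
\begin{proof}
Suppose first that $T\ge600$. Let $B$ be the largest power of two with $600B\le T$, so that $T<1200B$. By Claim~\ref{cl:cost}, epoch $B$ ends by time $2+300(2B-1)\le T$.

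Condition on the history before either call to \Build{} in this epoch, and let $x_0$ be the state at that time. The functions $x\mapsto f_i(x_0+x)$ are nonnegative and nondecreasing with diminishing returns, and their values of $M_B$ and $D_B$ are at least the original ones. So Theorem~\ref{thm:build} applies to both calls. Each of the last $B$ pulls of the epoch pays at least the largest reward of either call, which gives
\[
\ALG_T\ge 2^{-14}B\,\max\Big\{\frac{M_B}{\rho(k,B)},\ \frac{D_B}{\sigma(k,B)}\Big\}.
\]
By \eqref{eq:scale}, $M_B\ge M_T/1200$ and $D_B\ge D_T/1200$. Also $\rho(k,B)\le1200^2\rho(k,T)$ and $\sigma(k,B)\le1200\,\sigma(k,T)$. The bound follows with $C=2^{14}\cdot1200^4$.

Now suppose $2\le T<600$. The first pull has expected reward at least $D_1/k$, and the second at least $M_1/k^2$. By \eqref{eq:scale}, $TD_T/\sigma(k,T)\le T^3D_1/k$ and $TM_T/\rho(k,T)\le T^4M_1/k^2$. So the same $C$ works.

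The approximation factors follow from $\OPT_T\le TM_T$, together with $M_T=D_T$ on graph-triggered instances. The first is optimal by Corollary~\ref{cor:lb}. For the second we use the lower bound of \cite[Theorem 3.8]{Li}: for all $k$ and $T$, no randomized algorithm that is given only $k$ and $T$ has a factor below $(\sqrt k+k/T)/4$, even when $\Gamma(i)=\{i\}$ for all $i$.
\end{proof}

\subsection{Subadditive and Noisy Rewards}\label{sec:subadd}

Here we assume only that each $f_i$ is nonnegative, nondecreasing and subadditive. This allows plateaus followed by jumps. We also let an adversary, who may see the history, replace the reward $f_i(x)$ by any number in $[f_i(x),\kappa f_i(x)]$, for a known $\kappa\ge1$. Then no sequence of $T$ pulls earns more than $\kappa TM_T$.

A teacher's effect may now be visible only once, so we measure every arm after every teacher. Let $B=\lfloor T/6\rfloor$, $r=\lfloor\sqrt k\rfloor$ and $a=\lceil B/r\rceil$, and let $R=\{u_1,\dots,u_r\}$ be a uniform $r$-subset of the arms.
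\begin{enumerate}
\item For $t=1,\dots,r$: pull $u_t$ exactly $a$ times, and then pull every arm once. Let $X_t$ be the largest reward in this sweep.
\item \emph{Select} $u_t$ for the first $t$ with $X_t\ge X_r/(2\kappa)$, and pull it $B$ times.
\item Pull every arm once, and spend the remaining time on the arm that paid the most in this sweep.
\end{enumerate}

\begin{theorem}\label{thm:subadd}
If $T\ge6\lceil k^{3/2}\rceil$, this algorithm has $\ALG_T=\Omega\big(TM_T/(\kappa^3\sqrt k)\big)$. For constant $\kappa$, it is an $O(\sqrt k)$-approximation.
\end{theorem}
\begin{proof}
The function $F=\max_if_i$ is nondecreasing and subadditive. Let $x$ be the state before step 3. The last sweep ends by time $ar+rk+B+k\le5B$, and each later pull pays at least $F(x)/\kappa$. So $\ALG_T\ge B\,\E[F(x)]/\kappa$. Let $m=M_B$. Since $T\le12B$ and hence $M_T\le12m$, it suffices to prove that $\E[F(x)]\ge m/(32\kappa^2\sqrt k)$.

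Put $\theta=m/(8r)$ and $Q(U)=F(a\one_U+r\one_{[k]})$. Note that $F(x)\ge Q(R)$. If $Q(R)\ge\theta/(2\kappa^2)$ with probability at least $1/2$, we are done, so assume otherwise.

Let $J=\{j:F(ae_j)\ge\theta\}$, and fix $j\in J$. By the coupling used for \eqref{eq:good}, with probability at least $r/(2k)$ we have both $j\in R$ and $Q(R\setminus\{j\})<\theta/(2\kappa^2)$. On this event, write $j=u_t$ and $h=F(ae_j)$. Then
\[
X_{t'}\le\kappa\,Q(R\setminus\{j\})<\frac h{2\kappa}\ \ (t'<t),\qquad X_t\ge h,\qquad h\le X_r\le\kappa\big(h+Q(R\setminus\{j\})\big)\le2\kappa h .
\]
So $j$ is selected, and $F(x)\ge F(Be_j)$. Only one arm is selected, and therefore
\[
\sum_{j\in J}F(Be_j)\le\frac{2k}r\,\E[F(x)].
\]
Next, cover $[k]$ by $\lceil k/r\rceil\le2k/r$ sets of size $r$ and permute the arms at random. Subadditivity gives $F(a\one_{[k]})\le\frac{2k}r\E[Q(R)]\le\frac{2k}r\E[F(x)]$.

Finally, take $x^\star$ with $|x^\star|\le B$ and $F(x^\star)=m$. If $x^\star_j>a$ and $j\notin J$, then $F(x_j^\star e_j)\le\lceil x^\star_j/a\rceil\theta\le2\theta x_j^\star/a$. These terms sum to at most $2\theta r=m/4$. Hence
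\[
m\le F(a\one_{[k]})+\frac m4+\sum_{j\in J}F(Be_j)\le\frac m4+\frac{4k}r\,\E[F(x)],
\]
and so $\E[F(x)]\ge3rm/(16k)\ge3m/(32\sqrt k)$.
\end{proof}

We do not know whether subadditivity suffices for an $O(\sqrt k)$ factor when $k\le T\ll k^{3/2}$.

\subsection{Concavity in Each Coordinate Is Not Enough}\label{sec:limit}

Definition~\ref{def:dr} asks for concavity in each coordinate, and also that pulling one arm never makes pulls of another more effective. The second requirement cannot simply be dropped.

\begin{claim}
Suppose the $f_i$ are only required to be nonnegative, nondecreasing, and concave in each coordinate separately. Then, for arbitrarily large $T$, every randomized algorithm has approximation factor $\Omega(k/\log^2k)$.
\end{claim}
\begin{proof}
Let $\ell=\lceil\log_2k\rceil$ and $T=4\ell c$, for any integer $c\ge1$. Form $\lfloor k/\ell\rfloor$ disjoint groups of $\ell$ arms; leftover arms pay $0$. Each arm of a group $P$ pays $\prod_{j\in P}\min\{x_j,c\}$, except that the caps are removed in one uniformly random group. The value $\OPT_T$ does not depend on which group this is. Starting with $2c$ pulls of each of its arms shows that $\OPT_T\ge(T/2)(2c)^\ell\ge kTc^\ell/2$.

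Run a deterministic algorithm on the instance with all caps in place. It pulls fewer than $4\ell$ arms more than $c$ times. If the uncapped group contains none of them, the true run is identical and earns at most $Tc^\ell$. The expected reward is thus at most $(2/k+4\ell/\lfloor k/\ell\rfloor)\,\OPT_T$. Averaging over the random bits extends this to randomized algorithms.
\end{proof}

\appendix
\section{Maximum Reward Objective}

Blum and Ravichandran also consider the goal of maximizing the largest single reward. With spillovers and diminishing returns, the optimal factor for this objective is again $\Theta(\rho(k,T))$ for all $k,T\ge2$.

\subsection{Lower Bound}
In the instances of Theorem~\ref{thm:lb}, pulling $j^\star$ for $T-1$ steps and then $i^\star$ gives a reward of $T-1\ge T/2$. The expected largest reward of any algorithm is at most $c+T\,\Prob[E]$, which is at most $23T/\rho(k,T)$ by \eqref{eq:lb}. So the factor is at least $\rho(k,T)/46$.

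\subsection{Upper Bound}
No sequence of $T$ pulls receives a single reward above $M_T$. The largest reward of Algorithm~\ref{alg:main} is at least its average reward, whose expectation is at least $M_T/(C\rho(k,T))$ by Theorem~\ref{thm:main}.

\end{document}
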